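# Near-minimum exact linearizations of the products of bounded integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic convex reformulations of integer quadratically constrained programs impose $Y=xx^T$ through a mixed-binary linear system. For $n$ variables with $L$ binary digits each, the system in use has order $n^2L$ variables and constraints. We ask how small such a system can be.

We show that order $n^2L$ is necessary when each product has its own subsystem, and that order $n^2+nL$ is necessary in general. We then attain the second bound up to a constant factor when $L\le(\log n)^c$ or $L\ge n^{1+\varepsilon}$, for fixed $c,\varepsilon>0$. For all $n$ and $L$, we attain it up to a factor $2^{O(\sqrt{\log n})}$.

Together with the McCormick inequalities, the new systems preserve the root bound of the convex reformulations. They extend to products of integer and bounded continuous variables. Our results concern formulation size, and we make no claim about solution times.

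**Key words:** Integer quadratic programming, exact linearization, binary expansion, formulation size, convex reformulation

## 1 Introduction

Consider the integer quadratically constrained program

$$(QP)\begin{cases}\min f_0(x)\\ \text{s.t. } f_r(x)\le b_r & r=1,\dots,m\\ \phantom{\text{s.t. }} x_i\in\{0,\dots,u_i\} & i=1,\dots,n\end{cases}$$

where $f_r(x)=\langle Q_r,xx^T\rangle+c_r^Tx$ and $u_i<2^L$. Billionnet, Elloumi and Lambert [5] replace each $f_r$ by a convex function

$$f_{r,S_r}(x,Y)=\langle S_r,xx^T\rangle+c_r^Tx+\langle Q_r-S_r,Y\rangle,\qquad S_r\succeq0,$$

and obtain the best matrices $S_r$ from a semidefinite relaxation. They enforce $Y=xx^T$ by a linear system $P_{xYzt}$, taken from [3]. This system writes $x_i=\sum_k2^kt_{ik}$ with binary $t_{ik}$, and introduces one variable $z_{ijk}$ for each product $t_{ik}x_j$. When all variables have $L$ digits, its size has order $n^2L$.

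The matrices of this reformulation are thus optimized, but the linear system is not. In this paper, we ask for the smallest mixed-binary linear system that expresses $Y=xx^T$.

Binary expansions of products have been studied closely [1, 3, 9], and they rest on the inequalities of Glover [8]. Related expansions approximate products of continuous variables [2], and several encodings are compared through their semidefinite bounds in [7]. In the exact linearizations of $Y=xx^T$ that we know, each product receives its own subsystem.

Smaller models have been obtained by giving up some of the products. One can keep only the squares [4], or a limited number of products [6], at a possible cost in the bound. One can also aggregate products as in [8]. This costs $O(nL)$ for each quadratic function, so it helps when $m$ is small, but it does not determine the individual $y_{ij}$.

We keep all the products and show that they can share their auxiliary variables. Every system has size $\Omega(n^2+nL)$, and we construct systems of size $\rho\,(n^2+nL)$ with the following factors $\rho$. Here $c>0$ and $0<\varepsilon<1$ are fixed.

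| Range of $L$ | Factor $\rho$ |
|---|---|
| $L\le(\log n)^c$ | $O(1)$ |
| $L\ge n^{1+\varepsilon}$ | $O(1)$ |
| $L\le n^{1-\varepsilon}$ | polylogarithmic in $n$ |
| any $L$ | $2^{O(\sqrt{\log n})}$ |

For instance, if the $u_i$ are polynomial in $n$, a constant number of variables and constraints per product is enough, with no binary variables other than the digits. If $L\ge n^{1+\varepsilon}$, all the products together cost only a constant factor more than the digits themselves.

Savings from treating many instances of a task at once are known for Boolean circuits [16] and branching programs [15]. We have not seen them for linearizations. Our tools are classical: anticommuting matrices [11], multiplication by evaluation and interpolation [12], and fast rectangular matrix multiplication [14].

Section 2 gives the definitions and the lower bounds. Section 3 treats polynomially bounded variables, and Section 4 treats arbitrary bounds. Section 5 gives a construction with coefficients in $\{0,\pm1\}$ for $L\le n^{0.3}$. Section 6 returns to convex reformulations and covers the mixed-integer case. Section 7 states what remains open.

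**Notation.** Logarithms are in base 2. For $\alpha\in\mathbb N^d$ and $X\in\mathbb R^d$, we write $|\alpha|=\sum_k\alpha_k$ and $X^\alpha=\prod_kX_k^{\alpha_k}$. The identity matrix is $I$.

## 2 Linearizations and lower bounds

### 2.1 Definitions

A *system* is a finite set of linear equations and inequalities with integer coefficients, in which some variables are declared binary and the others are continuous. The two bounds of each binary variable count as inequalities. The *size* of a system is its number of variables plus its number of constraints. A system is a *linearization* of a set if that set is the projection of its solutions onto some of the variables.

We denote by $\sigma(n,L)$ the minimum size of a linearization of

$$\mathcal G_{n,L}=\{(x,Y):\ x\in\{0,\dots,2^L-1\}^n,\ Y=xx^T\}.$$

As in $P_{xYzt}$, general integer variables are not allowed. If every $y_{ij}$ were declared integer, a row of $Y$ could be packed into one number in base $2^{2L}$. This would only transfer the work to the branching.

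For $b\in\{0,1\}$ and $|v|\le M$, the inequalities [8]

$$-Mb\le w\le Mb,\qquad -M(1-b)\le v-w\le M(1-b)\tag{1}$$

hold exactly when $w=bv$. We call (1) a *switch*. Its control $b$ need not be declared binary if the other constraints force it to be 0 or 1.

Most of our constructions treat one row of $Y$ at a time. Let $\mu(n,L)$ be the least number such that, for every positive integer $U$, the set

$$\{(\xi,v,w):\ \xi\in\{0,\dots,2^L-1\},\ v\in[-U,U]^n,\ w=\xi v\}$$

has a linearization of size at most $\mu(n,L)$. Then

$$\max\{n,L\}\le\mu(n,L)=O(nL),\qquad \sigma(n,L)\le n\,\mu(n,L).\tag{2}$$

Indeed, fixing the binary variables leaves a convex set, on which the integer $\xi$ is constant. So at least $L$ binary variables are needed, in addition to the $n$ variables $v_j$. The bound $O(nL)$ uses one switch for each digit of $\xi$ and each coordinate of $v$. For the last inequality, take one system for each $i$, with $\xi=x_i$, $v=x$ and $w$ the $i$th row of $Y$.

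**Definition 1.** A linearization of $\mathcal G_{n,L}$ is *termwise* if it has the following two kinds of parts.

- For each $i$, a group of variables $\omega_i$ is forced to equal some encoding $\phi_i(x_i)$.
- For each $i<j$, a separate subsystem involves $\omega_i$, $\omega_j$, $y_{ij}$ and variables of its own. For all $a,a'\in\{0,\dots,2^L-1\}$, when $\omega_i=\phi_i(a)$ and $\omega_j=\phi_j(a')$, this subsystem is feasible and forces $y_{ij}=aa'$.

The encodings are arbitrary. They may contain digits in any base, indicator variables, or $x_i^2$. The system $P_{xYzt}$ is termwise.

### 2.2 Two lower bounds

**Theorem 1.**

*i) Every linearization of $\mathcal G_{n,L}$ has at least $nL$ binary variables and at least $\max\{n(n+1)/2,\ 2nL\}$ inequalities.*

*ii) In a termwise linearization, each of the $n(n-1)/2$ subsystems has at least $L/2-1$ inequalities.*

*Proof.*

◇ We first prove i). Fixing the binary variables leaves a convex set, whose projection is a convex subset of the finite set $\mathcal G_{n,L}$. This projection has at most one point. Hence there are at least $nL$ binary variables, each with two bounds.

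Now consider a direction that preserves the equations and the slack of every inequality. It does not change the binary variables, so any multiple of it can be added to a solution. Since $\mathcal G_{n,L}$ is bounded, its $(x,Y)$ component is zero. Therefore $(x,Y)$ is an affine function of the slacks, and the number of inequalities is at least the affine dimension of $\mathcal G_{n,L}$. This dimension is at least $n(n+1)/2$, because the functions $1$, $x_i$ and $x_ix_j$ $(i<j)$ are linearly independent on $\{0,1\}^n$.

◇ We now prove ii). Put $\nu=2^L$, and let a subsystem have $\kappa$ inequalities. For each of the $\nu^2$ pairs $(a,a')$, choose a solution and record its set $\tau$ of tight inequalities.

Fix a set $\tau$ that occurs. Let $\Lambda$ be the affine space defined by the equations of the subsystem and by equality in the members of $\tau$. No direction of $\Lambda$ changes $y_{ij}$ while fixing $\omega_i$ and $\omega_j$. Otherwise a small step from a chosen solution would give a solution with another value of $y_{ij}$, since the tight bounds keep the subsystem's own binary variables fixed.

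Thus $y_{ij}$ is an affine function of $(\omega_i,\omega_j)$ on $\Lambda$. There are then functions $\varphi,\psi$ such that $aa'=\varphi(a)+\psi(a')$ for all pairs with record $\tau$. Four such pairs cannot form a rectangle, since this would give $(a_1-a_2)(a_1'-a_2')=0$.

We count as in [13]. Suppose that $e$ pairs have record $\tau$, and that $e_a$ of them have first coordinate $a$. Then

$$e^2/\nu-e\ \le\ \sum_ae_a(e_a-1)\ \le\ \nu^2,$$

so $e\le\nu^{3/2}+\nu\le2\nu^{3/2}$. There are at most $2^\kappa$ records. Hence $2^\kappa\ge\nu^{1/2}/2$, that is, $\kappa\ge L/2-1$. □

So $P_{xYzt}$ has the best possible order among termwise linearizations, whatever encoding is used.

## 3 The case of polynomially bounded variables

In this section, we multiply $2^L$ numbers by one $L$-digit integer with fewer than five switches per number.

### 3.1 A matrix identity

Index the unit vectors $e_A$ of $\mathbb R^{2^L}$ by the subsets $A$ of $\{0,\dots,L-1\}$. The Jordan–Wigner matrices [11] are defined by

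$$\Gamma_ke_A=(-1)^{|\{l\in A:\ l<k\}|}\,e_{A\triangle\{k\}},\qquad k=0,\dots,L-1.$$

We put

$$H_1=\sum_k\Gamma_k,\qquad H_2=\sum_k2^k\Gamma_k.$$

The matrix $H_1$ is the signed adjacency matrix of the cube used by Huang [10]. For $t\in\{0,1\}^L$, let $D_t$ be the diagonal matrix whose entry $A$ is $(-1)^{\sum_{k\in A}t_k}$.

**Lemma 1.** *If $\xi=\sum_k2^kt_k$, then for every $v\in\mathbb R^{2^L}$,*

$$4\,\xi v=2(2^L-1)\,v-H_1D_tH_2D_t\,v-D_tH_2D_tH_1\,v.\tag{3}$$

*Proof.* The sign in $\Gamma_k$ does not depend on whether $k\in A$, so $\Gamma_k^2=I$. Let $k<l$. Changing the membership of $k$ changes the sign in $\Gamma_l$, whereas changing that of $l$ does not change the sign in $\Gamma_k$. Hence $\Gamma_k\Gamma_l=-\Gamma_l\Gamma_k$.

The entries $A$ and $A\triangle\{k\}$ of $D_t$ have product $(-1)^{t_k}$. Thus $D_tH_2D_t=\sum_k(-1)^{t_k}2^k\Gamma_k$. In the following sum, the terms $\Gamma_k\Gamma_l$ with $k\ne l$ cancel:

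$$H_1(D_tH_2D_t)+(D_tH_2D_t)H_1=2\sum_k(1-2t_k)2^k\,I=\big(2(2^L-1)-4\xi\big)I.\qquad\square$$

In (3), the weights $2^k$ occur in a fixed matrix, and the digits occur only through four changes of sign.

**Theorem 2.** *For $n\ge2$,*

$$\mu(n,L)=O\big(n\lceil L/\log n\rceil\big),\qquad\sigma(n,L)=O\big(n^2\lceil L/\log n\rceil\big).$$

*The digits of the integers are the only binary variables of these linearizations.*

*Proof.* Suppose first that $n=2^L$. We introduce continuous variables $\pi_A$, with $\pi_\emptyset=0$ and

$$\pi_A=\pi_{A\setminus\{k\}}+t_k-2\,t_k\pi_{A\setminus\{k\}},\qquad k=\max A.$$

Each product here is one switch controlled by $t_k$. By induction, $\pi_A$ is the parity of $\sum_{k\in A}t_k$.

For any vector $v'$, we have $(D_tv')_A=v'_A-2\pi_Av'_A$. One application of $D_t$ therefore takes $n-1$ switches, and one application of $H_1$ or $H_2$ takes $n$ equations. In (3), $D_t$ is applied to vectors whose entries have absolute value at most $M=L2^LU$. So (3) gives a linearization with $5(n-1)$ switches and size $O(n)$.

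In general, let $L_0=\lfloor\log n\rfloor$. Cut the digits of $\xi$ into $\lceil L/L_0\rceil$ groups of length $L_0$, and cut $v$ into at most two blocks of length $2^{L_0}$, padding with zeros. Apply the first case to each group and each block, and add the results with the appropriate powers of 2. The bound on $\sigma$ follows from (2). □

### 3.2 An illustrative example

For $L=2$, with the subsets in the order $\emptyset,\{0\},\{1\},\{0,1\}$, we have

$$H_1=\begin{pmatrix}0&1&1&0\\1&0&0&-1\\1&0&0&1\\0&-1&1&0\end{pmatrix},\qquad H_2=\begin{pmatrix}0&1&2&0\\1&0&0&-2\\2&0&0&1\\0&-2&1&0\end{pmatrix}.$$

Take $\xi=2$, so that $D_t=\operatorname{diag}(1,1,-1,-1)$, and take $v=(1,0,0,0)$. The two matrix products in (3) are $(-1,0,0,-3)$ and $(-1,0,0,3)$. The right-hand side is $6v+2v=4\xi v$.

The saving appears for larger $L$. Multiplying 1024 variables by a 10-digit integer takes 5115 switches, against 10240 with the usual expansion.

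## 4 The case of arbitrary bounds

Theorem 2 saves a factor of order at most $\log n$. To save more, we replace one long multiplier by many short ones.

### 4.1 Shortening the multiplier

We view $\xi$ as the value of a polynomial $T$ at a point $\theta$ with large coordinates, and we evaluate $T$ at small points. This is the principle of Toom–Cook multiplication [12]. The additional step is to store many multiplicands as Taylor coefficients at $\theta$ of a single polynomial $F$. Their degrees are spaced so that they do not interfere in $TF$.

**Lemma 2.** *Let $d,s,g,B\ge1$ and $q\ge2$ be integers. Let $\mathcal A\subseteq\{0,\dots,q-1\}^d$ consist of $K$ exponents $\alpha$ with $|\alpha|\le g$. Suppose that $\theta\in\mathbb N^d$ satisfies*

$$\{\theta^\alpha:\alpha\in\mathcal A\}=\{1,2^B,\dots,2^{(K-1)B}\}.$$

*Put*

$$h=q+s-1,\qquad n_0=\Big\lceil\frac{s^d}{g+1}\Big\rceil,\qquad L'=B+\lceil\log K+g\log h\rceil.$$

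*Then, for all $n$ and all $L\le KB$, with an absolute implied constant,*

$$\mu(n,L)=O\big(h^d\,\mu(\lceil n/n_0\rceil,L')\big).$$

*Proof.*

◇ We first encode the multiplier. Introduce the $L$ binary digits of $\xi$ and group them into digits $\xi_\alpha$ in base $2^B$, so that $\xi=\sum_{\alpha\in\mathcal A}\xi_\alpha\theta^\alpha$. Define

$$T(X)=\sum_{\alpha\in\mathcal A}\xi_\alpha X^\alpha,\qquad\Omega=\{0,\dots,h-1\}^d.$$

Then $T(\theta)=\xi$. For $a\in\Omega$, the value $T(a)$ is a linear function of the binary digits. It is an integer, and $0\le T(a)<K2^Bh^g\le2^{L'}$.

◇ We next encode a block of $n_0$ multiplicands. By the pigeonhole principle, there is a set $\mathcal B\subseteq\{0,\dots,s-1\}^d$ of $n_0$ exponents whose degrees $|\beta|$ are all congruent modulo $g+1$. Index the block by $\mathcal B$ and define

$$F(X)=\sum_{\beta\in\mathcal B}v_\beta(X-\theta)^\beta.$$

Expand $T(X)=\sum_\gamma\tau_\gamma(X-\theta)^\gamma$, where $\tau_0=\xi$ and $|\gamma|\le g$. For $\beta\in\mathcal B$, the coefficient of $(X-\theta)^\beta$ in $TF$ is

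$$\sum_{\beta'\in\mathcal B,\ \beta'+\gamma=\beta}\tau_\gamma v_{\beta'}.$$

In each term, $|\gamma|=|\beta|-|\beta'|$ is a multiple of $g+1$ and lies between 0 and $g$. So $\gamma=0$, and the coefficient equals $\xi v_\beta$.

◇ We now write the system. The polynomial $TF$ has degree at most $h-1$ in each variable, and such a polynomial is determined by its values on $\Omega$. Hence the equations

$$\sum_{\beta\in\Omega}w_\beta\,(a-\theta)^\beta=T(a)F(a),\qquad a\in\Omega,\tag{4}$$

have a unique solution $w$, and $w_\beta=\xi v_\beta$ for all $\beta\in\mathcal B$. We introduce variables for $T(a)$ and $F(a)$, each defined by one linear equation. The only nonlinear terms left are the products on the right of (4).

Cut $v$ into $\lceil n/n_0\rceil$ blocks, padding with zeros. For a fixed $a$, all blocks share the multiplier $T(a)$, and their values $F(a)$ are bounded. One system of size $\mu(\lceil n/n_0\rceil,L')$ therefore gives all the products at $a$.

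The other variables and constraints number $O(h^d\lceil n/n_0\rceil+KB)$. Since $KB\le h^dL'$, the first inequality of (2) shows that they fit in the stated bound. □

### 4.2 The main result

**Theorem 3.** *Fix $c>0$ and $0<\varepsilon<1$. For $n\ge2$ and $L\ge1$,*

$$\mu(n,L)\le\rho\,(n+L)\qquad\text{and}\qquad\sigma(n,L)\le\rho\,(n^2+nL),$$

*where one can take:*

*i) $\rho=O(1)$ if $L\le(\log n)^c$;*

*ii) $\rho=O(1)$ if $L\ge n^{1+\varepsilon}$;*

*iii) $\rho=O((\log n)^C)$ if $L\le n^{1-\varepsilon}$, with $C$ depending only on $\varepsilon$;*

*iv) $\rho=2^{O(\sqrt{\log n})}$ for every $L$.*

*The constants in i)–iii) depend on $c$ or $\varepsilon$. In iii) and iv), the bounds also hold for the number of nonzero coefficients. In i), iii) and iv), the digits of the integers are the only binary variables. The linearizations of $\mathcal G_{n,L}$ have coefficients of length polynomial in $n$ and $L$.*

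*Proof.* By (2), it suffices to treat $\mu$. In i) and iii) we may suppose that $n$ is large, since (2) covers bounded $n$.

◇ *Case i).* We may suppose that $c$ is an integer. Put

$$\ell=\lceil\sqrt{\log n}\,\rceil,\qquad g=2c,\qquad d=s=g\ell,\qquad q=2,\qquad B=1.$$

Name the variables $X_{jk}$, for $0\le j<g$ and $0\le k<\ell$, and take $\theta_{jk}=2^{k\ell^j}$. Let $\mathcal A$ describe the monomials that contain exactly one variable for each $j$. By uniqueness of expansions in base $\ell$, Lemma 2 applies with $K=\ell^g\ge L$.

We have $h=d+1$, so $h^d\le3d^d\le3(g+1)n_0$. For large $n$, we also have $n_0\le d^d\le\sqrt n$ and

$$L'=O(\log\log n)\le\log\lceil n/n_0\rceil.$$

Theorem 2 gives $\mu(\lceil n/n_0\rceil,L')=O(n/n_0)$. Lemma 2 then gives $\mu(n,L)=O(n)$.

◇ In the remaining cases, we use the Kronecker substitution

$$\mathcal A=\{0,\dots,q-1\}^d,\qquad\theta_k=2^{Bq^{k-1}}\quad(k=1,\dots,d).$$

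Then $K=q^d$ and $g=d(q-1)$, which give

$$n_0\ge\frac{s^d}{dq},\qquad L'\le B+1+dq\log h.\tag{5}$$

◇ *Cases ii) and iv).* For any integer $d\ge2$, take

$$s=q=\lceil(dn)^{1/(d-1)}\rceil,\qquad B=\lceil L/q^d\rceil.$$

By (5), $n_0\ge n$, so there is a single block. Moreover, $h<2q$ and $\log h\le q$. Lemma 2 and (2) give $\mu(n,L)=O(h^dL')$, and

$$h^dL'=O\big(2^d(L+d\,q^{d+2})\big).$$

Now $q^{d-1}\le2^{d-1}dn$ and $q\le4n^{1/(d-1)}$. Therefore, with an absolute constant,

$$h^dL'=O\Big(8^d\big(L+n^{1+3/(d-1)}\big)\Big).\tag{6}$$

The choice $d=1+\lceil3/\varepsilon\rceil$ proves ii). The choice $d=1+\lceil\sqrt{\log n}\,\rceil$ proves iv), and in that case $dh=2^{O(\sqrt{\log n})}$.

◇ *Case iii).* Take $q=\lceil(\log n)^{1/\varepsilon}\rceil$ and $B=1$. Let $d$ be the least integer with $q^d\ge n^{1-\varepsilon}$, and put $s=dq$. For large $n$ we have $d\le\log n\le q^\varepsilon$, so

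$$n_0\le s^d\le(q^d)^{1+\varepsilon}\le q^2n^{1-\varepsilon^2}\le n.$$

By (5), $h^d\le(1+1/d)^ds^d\le3dq\,n_0$. Lemma 2 and (2) give $\mu(n,L)=O(dqL'n)$. The numbers $d$, $q$, $h$ and $L'$ are all polylogarithmic in $n$, which proves iii).

◇ *Nonzero coefficients.* Three linear maps occur in Lemma 2: the evaluation of $T$, the evaluation of $F$, and the left side of (4). After padding with zeros, each is a Kronecker product of $d$ matrices of order $h$. We apply these factors one at a time, as in Yates's method [12]. Each map then becomes $d$ layers of $h^d$ equations, with at most $h+1$ nonzero coefficients per equation.

In iii) and iv), the short products use the ordinary expansion, whose number of nonzero coefficients is proportional to its size. The previous counts are thus multiplied by $O(dh)$, which $\rho$ absorbs.

◇ *Binary variables.* Apart from the digits of $\xi$, the binary variables are the digits of the integers $T(a)$. The layered evaluation of $T$ uses $O(dh^{d+1})$ additions and multiplications by constants less than $h^q$. All its intermediate values lie in $[0,2^{L'})$. School arithmetic therefore computes the digits of all the $T(a)$ by a circuit with $h^dL'(dh)^{O(1)}$ AND and NOT gates.

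An AND gate is a switch and a NOT gate is an equation. Once this circuit is added, the digits of the $T(a)$ can be declared continuous. The added size is $o(n)$ in i), where $h^d\le3\sqrt n$. It is within the stated bound in iii), where $h^d\le3n$, and in iv), by (6).

◇ *Length of the coefficients.* We have $|(a-\theta)^\beta|\le(h+2^{KB})^{dh}$, and $d$, $h$ and $KB$ are polynomial in $n$ and $L$ in every case. With $U=2^L$, the constants $M$ of the switches also have polynomial length. □

Combining Theorems 1 and 3, we obtain the following.

**Corollary 1.** *For fixed $c,\varepsilon>0$, we have $\sigma(n,L)=\Theta(n^2)$ when $L\le(\log n)^c$, and $\sigma(n,L)=\Theta(nL)$ when $L\ge n^{1+\varepsilon}$. As $n\to\infty$, uniformly in $L$,*

$$\sigma(n,L)=(n^2+nL)\,n^{o(1)}.$$

### 4.3 An illustrative example

Take the Kronecker substitution with $d=2$ and $q=s=8$, so that $L=64B$, $h=15$ and $L'=B+61$. The eight exponents with $|\beta|=7$ have the same degree, so they can all be used in $\mathcal B$. Eight variables are then multiplied by $\xi$ with $225(B+61)$ switches, against $512B$ with the usual expansion. The new count is the smaller one for $B\ge48$.

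## 5 The case of unit coefficients

The systems of Section 4 have long coefficients. We now show that a polynomial saving is also possible without them, by treating all rows of $Y$ together.

We use the following theorem of Le Gall [14]. For every $\eta>0$ and all large $\nu$, the product of a $\nu\times\lceil\nu^{0.3}\rceil$ matrix by a $\lceil\nu^{0.3}\rceil\times\nu$ matrix has a bilinear algorithm over $\mathbb Q$ with at most $\nu^{2+\eta}$ multiplications.

**Theorem 4.** *Fix $\varepsilon>0$, and let $L\le n^{0.3}$. Then $\mathcal G_{n,L}$ has a linearization of size $O(n^{2+\varepsilon})$ in which all coefficients and right-hand sides belong to $\{0,\pm1\}$ and each constraint has at most four variables. The digits $t_{ik}$ are its only binary variables.*

*Proof.* We have $xx^T=AW$, where $A=(t_{ik})$ is $n\times L$ and $W=(2^kx_j)$ is $L\times n$.

◇ We first fix the algorithm. Choose a constant $\nu\ge2$ and a bilinear algorithm as above with $R\le\nu^{2+\varepsilon/2}$ multiplications. Necessarily $R\ge\nu^2$. Clearing denominators gives integer matrices $E_1,E_2,E_3$ and a positive integer $\delta$ that describe it.

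Let $\ell=\lceil\log n/\log\nu\rceil$. Then $\nu^\ell\ge n$ and $\lceil\nu^{0.3}\rceil^\ell\ge L$. After padding with zeros and ordering the entries suitably, recursion gives

$$\delta^\ell\operatorname{vec}(AW)=E_3^{\otimes\ell}\Big(E_1^{\otimes\ell}\operatorname{vec}A\ \circ\ E_2^{\otimes\ell}\operatorname{vec}W\Big),\tag{7}$$

where $\circ$ is the entrywise product. Each Kronecker power is evaluated in $\ell$ layers with $O(\ell R^\ell)$ additions and subtractions. Each intermediate value is at most $n^{O(1)}$ times the largest input in absolute value.

◇ We next write the linear parts. An addition or subtraction is an equation with unit coefficients, and a doubling is a copy followed by an addition. We obtain $x$ and $W$ from the digits with $O(nL)$ such equations. We apply $E_2^{\otimes\ell}$ and $E_3^{\otimes\ell}$ in the same way. We form each $\delta^\ell y_{ij}$ with $O(\ell)$ equations and equate it to the corresponding entry on the right of (7).

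◇ It remains to write the $R^\ell$ products. The entries of $E_1^{\otimes\ell}\operatorname{vec}A$ are integers with $O(\log n)$ digits. A circuit with $O(\ell R^\ell\log n)$ AND and NOT gates computes their two's complement digits from the $t_{ik}$.

Let $M$ be a power of 2 that bounds the absolute values of the entries of $E_2^{\otimes\ell}\operatorname{vec}W$, with $\log M=O(L+\log n)$. By repeated doubling, create a variable equal to $M$ and variables equal to $Mt_{ik}$. This takes $O(nL(L+\log n))=O(n^2)$ equations.

Represent each wire $b$ of the circuit by a variable $\tilde b=Mb$. A NOT gate is $\tilde b'=M-\tilde b$. An AND gate with inputs $\tilde a,\tilde b$ and output $\tilde c$ is

$$0\le\tilde c\le\tilde a,\qquad\tilde c\le\tilde b,\qquad\tilde c\ge\tilde a+\tilde b-M.$$

With $M$ a variable and $\tilde b$ in place of $Mb$, the switch (1) also has unit coefficients. By Horner's rule, each product in (7) takes $O(\log n)$ switches, additions and subtractions.

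The total size is $O(R^\ell\log^2n)$. Since $R^\ell\le(\nu n)^{2+\varepsilon/2}$, this is $O(n^{2+\varepsilon})$. □

For $L=\lfloor n^{0.3}\rfloor$, every termwise linearization has size $\Omega(n^{2.3})$ by Theorem 1, even with arbitrary coefficients.

## 6 Convex reformulations and the mixed-integer case

### 6.1 Keeping the root bound

Let $\overline P_{xY}$ be the polyhedron defined by the McCormick inequalities, the symmetry of $Y$, and $y_{ii}\ge x_i$. It has $O(n^2)$ constraints. As recalled in [5, Section 3], it is the projection of the continuous relaxation of $P_{xYzt}$.

**Corollary 2.** *Take any $S_0,\dots,S_m\succeq0$. In the corresponding reformulation of $(QP)$, replace $P_{xYzt}$ by a linearization from Theorem 2, 3 or 4, together with $x\le u$ and $(x,Y)\in\overline P_{xY}$. The new program is equivalent to $(QP)$. Its continuous relaxation is convex, and its root bound is at least that of the original reformulation.*

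*Proof.* The linearization forces $x$ to be integer and $Y=xx^T$, and the constraints of $\overline P_{xY}$ are valid for such points when $x\le u$. This gives the equivalence. The functions $f_{r,S_r}$ depend only on $(x,Y)$, and the relaxed system projects into $\overline P_{xY}$. This gives the bound. □

With the optimal matrices of [5], the root bound is thus at least their semidefinite bound. The linear system itself depends neither on the functions $f_r$ nor on their number.

### 6.2 Extension to the mixed-integer case

Suppose that there are $N\ge2$ variables. The first $n$ range over $\{0,\dots,2^L-1\}$, and the others are continuous in intervals $[0,u_j]$ with rational $u_j>0$. The mixed-integer reformulation of [5] requires $y_{ij}=x_ix_j$ for all $i\le n$ and $j\le N$. It uses a system of size $\Theta(nNL)$.

**Corollary 3.** *Every linearization of these products has size $\Omega(n(N+L))$. There is one of size $O(\rho\,n(N+L))$, where $\rho$ and its four ranges are those of Theorem 3 with $N$ in place of $n$.*

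*Proof.* The multiplicands in the definition of $\mu$ are continuous. So $n$ systems of size $\mu(N,L)$ and the variable bounds are enough. For the lower bound, the proof of Theorem 1 i) gives $nL$ binary variables, because the integer coordinates are constant once the binary variables are fixed. The same proof gives at least $n(n+1)/2+n(N-n)\ge nN/2$ inequalities. □

## 7 Conclusion

We have determined the minimum size of an exact linearization of $Y=xx^T$ up to a factor $n^{o(1)}$. We have determined it up to a constant factor when $L$ is polylogarithmic in $n$ or at least $n^{1+\varepsilon}$. The usual cost of $L$ constraints per product comes from treating the products separately.

Two questions remain open. The first is whether $\sigma(n,L)=O(n^2+nL)$ also holds between these two ranges. The second concerns the nodes below the root. Our switches use large constants $M$, so fixing a few digits may tighten the relaxation less than it does in $P_{xYzt}$, and we have not tested the systems computationally. We do not know whether a system of size $o(n^2L)$ can be as tight as $P_{xYzt}$ at every node.
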